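# Exact lower bounds for the adaptive proximal method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive proximal method of Stonyakin, Gasnikov, Dvurechensky and Titov produces an accuracy certificate for a variational inequality whose field is Lipschitz up to an error $\delta$ and need not be monotone. We find the best residual that such a certificate can have. In the worst case over feasible sets of all dimensions, an even number $T$ of oracle calls gives exactly $2LR^2/T+\delta$, where $R^2$ is the range of the prox-function. So Mirror Prox with a constant step is minimax optimal, including its constants. Three further results concern the Euclidean setup with known parameters. If the error is bounded in norm, the optimal number of calls is $2LR^2(\varepsilon+\delta)/\varepsilon^2$, up to an additive $\delta/(2\varepsilon)+2$. For Hölder fields we determine the leading constant within a factor $5/4$. For monotone Lipschitz fields the constant $2$ is not optimal: a method with one projection per call attains $\sqrt{40/13}<1.755$.

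---

Variational inequalities (VIs) are a common language for equilibrium problems, saddle-point problems and constrained optimization. The standard methods for them are the extragradient method of G. M. Korpelevich [1] and the Mirror Prox method of A. S. Nemirovski [2]. An adaptive version of Mirror Prox, which also allows an inexact oracle, was proposed in [3] and developed in [4]. Remark 2 of [3] says that its estimate is optimal up to a numerical factor. In this paper we find that factor.

The order $1/T$ has long been known to be optimal [5, 6]. Exact minimax values are known in smooth convex minimization [7]. For the norm of the field in unconstrained problems, lower bounds with explicit constants are given in [8, 9]. For constrained VIs, Mirror Prox, dual extrapolation [10] and operator extrapolation [11] all give $2LR^2/T$ to leading order after $T$ calls. We know of no earlier lower bound that matches this constant, and of no method that improves it.

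We show that the constant is exact under the hypotheses of [3], which do not include monotonicity (Theorem 1). We then see what stronger hypotheses give: an error bounded in norm (Theorem 2), Hölder continuity (Theorem 3) and monotonicity (Theorem 4).

Let $Q\subset\mathbb R^n$ be convex and compact, and let $g:Q\to\mathbb R^n$ be a field. Let $d$ be a prox-function with minimizer $x^0\in Q$ and Bregman divergence $V$, and put $R^2=\max_{x\in Q}V(x,x^0)$. The setup is *Euclidean* if $V(x,y)=\frac12\|x-y\|^2$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi_Q$ is the Euclidean projection.

The hypothesis of [3], called relative Lipschitzness in [12] when $\delta=0$, is
$$\langle g(y)-g(x),\,y-z\rangle\le L\big(V(y,x)+V(z,y)\big)+\delta\qquad\forall x,y,z\in Q.\tag{1}$$
An $L$-Lipschitz field satisfies (1) with $\delta=0$.

A *method* knows the setup and the parameters of the class of fields. It evaluates $g$ at points $y^1,\dots,y^T\in Q$, which it may choose adaptively and at random. Weights $\alpha_k\ge0$ with sum $1$ form an *accuracy certificate* [13], whose *residual* is
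$$\max_{x\in Q}\sum_k\alpha_k\langle g(y^k),y^k-x\rangle .$$
The quality criterion of [3] is
$$\Delta_T=\max_{x\in Q}\ \min_{1\le k\le T}\ \langle g(y^k),y^k-x\rangle .\tag{2}$$
By the minimax theorem, $\Delta_T$ is the smallest residual over all weights. If $g$ is monotone, the residual bounds the weak gap $\max_{x\in Q}\langle g(x),\widetilde y-x\rangle$ of the point $\widetilde y=\sum_k\alpha_ky^k$.

We recall the upper bound. An iteration of Mirror Prox with constant $M_k$ makes two calls and computes
$$y^{k+1}=\arg\min_{x\in Q}\{\langle g(x^k),x\rangle+M_kV(x,x^k)\},\qquad x^{k+1}=\arg\min_{x\in Q}\{\langle g(y^{k+1}),x\rangle+M_kV(x,x^k)\}.$$
It is *accepted* if (1) holds with $M_k$ in place of $L$ for the triple $(x^k,y^{k+1},x^{k+1})$. This is always so when $M_k\ge L$. By [3, Theorems 1 and 3], after $N$ accepted iterations the points $y^{k+1}$, with weights proportional to $1/M_k$, have residual at most
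$$\frac{R^2}{\sum_{k<N}1/M_k}+\delta .\tag{3}$$
For $M_k\equiv L$ and $T=2N$ calls this equals $2LR^2/T+\delta$.

All our lower bounds use one construction. Hiding a chain of coordinates behind thresholds is a standard device [14, 15]. The exact constants come from the choice of the feasible set and of the fields.

Fix $T\ge1$ and $R>0$, and put $r=R\sqrt{2/T}$. Choose $\theta\in(0,r)$ and put $\rho=r-\theta$. Take a rooted tree of depth $T$ in which every inner node has $B$ children. The coordinates of $x$ are indexed by the nodes other than the root, and we set $x_{\rm root}=r$. Let
$$Q=\Big\{x\ge0:\ \sum_{w\text{ a child of }w'}x_w\le x_{w'}\ \text{ for every inner node }w'\Big\},\qquad x^0=0,$$
with the Euclidean setup. The coordinates on each level sum to at most $r$, so $\frac12\|x\|^2\le Tr^2/2=R^2$ on $Q$. For a path $v=(v_1,\dots,v_T)$ from the root to a leaf, equality holds at $x^v=r(e_{v_1}+\dots+e_{v_T})\in Q$.

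The *profile* of $x\in Q$ along $v$ is given by $u_0(x)=\rho$ and $u_i(x)=(x_{v_i}-\theta)_+$ for $1\le i\le T$. It lies in
$$U=\{u:\ \rho=u_0\ge u_1\ge\dots\ge u_T\ge0\},$$
and $\|u(x)-u(y)\|\le\|x-y\|$. We call $G:U\to\mathbb R_+^T$ a *chain of level $c$* if

- (i) $G_i(u)=0$ whenever $u_{i-1}=0$;
- (ii) $\sum_{i=1}^TG_i(u)(\rho-u_i)\ge c$ whenever $u_T=0$.

A chain and a path define the field
$$g_v(x)=-\sum_{i=1}^TG_i(u(x))\,e_{v_i}.$$
Note that $\|g_v(x)-g_v(y)\|=\|G(u(x))-G(u(y))\|$.

**Lemma 1.** *Let $G$ be a chain of level $c$. For every method that makes $T$ calls there is a path $v$ such that, on the field $g_v$, we have $\Delta_T\ge c$ with probability at least $1-Tr/(\theta B)$.*

*Proof.* Fix the random choices of the method, and draw $v$ uniformly. Consider a modified oracle that answers the $k$-th call $y^k$ using the truncated profile $(u_0(y^k),\dots,u_{k-1}(y^k),0,\dots,0)$. By (i), this answer depends on $v$ only through $v_1,\dots,v_k$. So in the modified run $y^k$ depends only on $v_1,\dots,v_{k-1}$.

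Given these nodes, $v_k$ is uniform among $B$ children, and fewer than $r/\theta$ of the children $w$ have $y^k_w>\theta$. Hence, with probability at least $1-Tr/(\theta B)$, we have $y^k_{v_k}\le\theta$ for all $k\le T$.

On this event truncation changes no profile, so the modified run is the true run. Moreover $u_T(y^k)=0$ for all $k$. Since $r-y_{v_i}\ge\rho-u_i(y)$ and $G\ge0$, property (ii) gives
$$\langle g_v(y^k),y^k-x^v\rangle=\sum_iG_i(u(y^k))\,(r-y^k_{v_i})\ge c\qquad(k=1,\dots,T).$$
It remains to average over the random choices of the method and select the best path. ∎

We need two elementary chains. The first is the shift $S(u)=(u_0,\dots,u_{T-1})$. It is $1$-Lipschitz. It has level $\rho^2$, because the inequalities $u_{i-1}(\rho-u_i)\ge\rho(u_{i-1}-u_i)$ telescope.

For the second, let $\kappa(u)$ be the least $i$ with $u_i=0$, and let $\kappa(u)=T+1$ if there is none. Let $E(u)$ be the $\kappa(u)$-th unit vector of $\mathbb R^T$, and let $E(u)=0$ if $\kappa(u)=T+1$. This chain has level $\rho$. Levels add when chains are added.

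**Theorem 1.** *Let $L,R>0$, $\delta\ge0$, $T\ge1$ and $\gamma\in(0,1)$. There is a polytope with a Euclidean setup of range $R^2$ that has the following property. For every method that makes $T$ calls there is a field satisfying (1) on which*
$$\Delta_T\ge(1-\gamma)\Big(\frac{2LR^2}{T}+\delta\Big)$$
*with probability at least $1-\gamma$. If $\delta=0$, this field is $L$-Lipschitz.*

*Consequently, for even $T$, the minimax value of $\Delta_T$ under (1), in the worst case over all setups of range $R^2$, is exactly $2LR^2/T+\delta$.*

*Proof.* Take $\theta=\gamma r/2$, $B\ge2T/\gamma^2$ and $G=LS+(\delta/r)E$. The level of this chain is
$$L\rho^2+\delta\rho/r\ \ge\ (1-\gamma/2)^2(Lr^2+\delta)\ \ge\ (1-\gamma)\big(2LR^2/T+\delta\big).$$

The field defined by $LS$ is $L$-Lipschitz, so it satisfies (1) with no error term. Let $h$ be the field defined by $E$. For $x,y,z\in Q$ put $i=\kappa(u(y))$ and $j=\kappa(u(x))$. With the convention that the coordinate $v_{T+1}$ of every point is zero,
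$$\langle h(y)-h(x),y-z\rangle=(z_{v_i}-z_{v_j})-(y_{v_i}-y_{v_j}).$$
The coordinates of a point of $Q$ do not increase along a path. So both brackets lie in $[0,r]$ if $i\le j$, and both lie in $[-r,0]$ if $i\ge j$. Their difference is therefore at most $r$, and $g_v$ satisfies (1).

Lemma 1 now gives the lower bound. The last assertion follows from (3) on letting $\gamma\to0$. ∎

**Remark 1.** The oracle of [3] has a controlled error $\delta_c$ and an uncontrolled error $\delta_u$. It satisfies (1) with $L=L(\delta_c)$ and $\delta=\delta_c+\delta_u$. For each $\delta_c$, use the field of Theorem 1 with these parameters, always on the same path. The proof of Lemma 1 is unchanged, even if the method varies $\delta_c$ from call to call. So for every function $L(\cdot)$ and every even $T$, the minimax value of (2), formed from the returned vectors, is
$$\inf_{\delta_c>0}\Big\{\frac{2L(\delta_c)R^2}{T}+\delta_c\Big\}+\delta_u .$$
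In particular, the term $\delta_u$ in [3, Theorem 3] cannot be reduced.

**Remark 2.** Not knowing $L$ costs only a lower-order term. Start Mirror Prox with some $M\le L$, never decrease $M$, and multiply it by $1+\gamma$ after each rejected iteration. Then $M\le(1+\gamma)L$ throughout, and a rejection costs one call. By (3), residual $\varepsilon+\delta$ is reached after at most
$$2\big\lceil(1+\gamma)LR^2/\varepsilon\big\rceil+\big\lceil\log_{1+\gamma}(L/M)\big\rceil$$
calls, where $M$ is the initial value. By Theorem 1, at least $2LR^2/\varepsilon$ calls are needed.

Algorithm 1 of [3] is guaranteed to stop after $\lceil2LR^2/\varepsilon\rceil$ iterations, with about three calls per iteration on average. Thus its guarantee can be improved by a factor of three, asymptotically, and by no more.

**Remark 3.** Little is gained by certifying points that were not queried. Suppose that after $T-1$ calls a method outputs any probability measure $\pi$ on $Q$, as for the expected VIs of [16]. We have $\langle g_v(y),y-x^v\rangle\ge0$ on all of $Q$. Hence
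$$\max_{x\in Q}\int\langle g_v(y),y-x\rangle\,d\pi(y)\ge c\,\pi\{y:\ y_{v_T}\le\theta\}.$$
In the modified run of Lemma 1, $\pi$ is independent of the last step of the path. So the expected residual is at least $c\,(1-Tr/(\theta B))$.

From now on the setup is Euclidean. In (1) the point $z$ ranges over $Q$ only. If we let it range over $\mathbb R^n$ and optimize in $z$, we obtain the stronger condition
$$\|g(x)-g(y)\|^2\le L^2\|x-y\|^2+2L\delta\qquad\forall x,y\in Q.\tag{4}$$
Under (4) the residual can be made arbitrarily small. The order of the complexity is known from [17], and we find its leading term exactly.

The method below is an optimistic method in the sense of [18]. It forecasts the next value of the field by exponential smoothing, which is the optimal forecast for a random walk observed with noise [19]. Its input is $L$, $\delta$, the accuracy $\varepsilon>0$ and a number of steps $N$.

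> **Algorithm 1 (smoothed forecast).**
>
> 1. Put $\lambda=\dfrac{\delta}{\varepsilon+\delta}$, $a=\dfrac{1-\lambda^2}{2}$, $p=\dfrac{1-\lambda}{2}$, $\bar y^1=x^0$ and $\bar g^1=g(x^0)$.
> 2. For $k=1,\dots,N$ compute
> $$y^k=\Pi_Q\left[\frac{x^0-p\lambda\,\bar y^k-\frac aL\big(\bar g^k+\sum_{j=1}^{k-1}g^j\big)}{1-p\lambda}\right],\qquad g^k=g(y^k),$$
> $$\bar y^{k+1}=\lambda\bar y^k+(1-\lambda)y^k,\qquad\bar g^{k+1}=\lambda\bar g^k+(1-\lambda)g^k .$$
> 3. Return $y^1,\dots,y^N$ with equal weights.

For a class of fields, let $\mathcal N(\varepsilon)$ be the least number of calls with which a deterministic method can guarantee $\Delta_T\le\varepsilon$ on every Euclidean setup of range $R^2$. Since $B$ in Lemma 1 is arbitrary, our lower bounds on $\mathcal N(\varepsilon)$ also hold for randomized methods with any fixed positive probability of success.

**Theorem 2.** *For the class of all fields satisfying (4), with $L>0$ and $\delta\ge0$,*
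$$\frac{2LR^2(\varepsilon+\delta)}{\varepsilon^2}\ \le\ \mathcal N(\varepsilon)\ \le\ \frac{2LR^2(\varepsilon+\delta)}{\varepsilon^2}+\frac{\delta}{2\varepsilon}+2 .$$
*The upper bound is attained by Algorithm 1.*

*Proof.* We begin with the lower bound. Let $\beta\ge0$ solve $\beta^2+\beta L\rho=L\delta$, and take $G=LS+\beta E$.

Let $u,u'\in U$, and write $\kappa=\kappa(u)$ and $\kappa'=\kappa(u')$. If $\kappa=\kappa'$, then $\|G(u)-G(u')\|\le L\|u-u'\|$. If $\kappa>\kappa'$, then $u'_{\kappa-1}=0$ and $u_{\kappa-1}\le u_{\kappa'-1}$, so
$$\langle S(u)-S(u'),E(u)-E(u')\rangle\le u_{\kappa-1}-u_{\kappa'-1}+u'_{\kappa'-1}\le\rho .$$
In both cases
$$\|G(u)-G(u')\|^2\le L^2\|u-u'\|^2+2\beta L\rho+2\beta^2,$$
and hence $g_v$ satisfies (4).

The level $c=L\rho^2+\beta\rho$ satisfies $c^2/(c+\delta)=L\rho^2$. If $T<2LR^2(\varepsilon+\delta)/\varepsilon^2$, then $Lr^2>\varepsilon^2/(\varepsilon+\delta)$. The function $c^2/(c+\delta)$ is increasing, so $c>\varepsilon$ for small $\theta$. Lemma 1 with large $B$ gives the lower bound.

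For the upper bound we divide $g$, $\delta$ and $\varepsilon$ by $L$ and assume that $L=1$. Put $\mu=p(1-\lambda^2)$, so that $\mu(1-p)=a^2$ and $\mu=a(1-\lambda)$. Define
$$\xi^k=g^k-\bar g^k,\qquad D_k=\|\xi^k\|^2-\|y^k-\bar y^k\|^2,$$
$$F_k(x)=\frac12\|x-x^0\|^2-\frac p2\|x-\bar y^{k+1}\|^2+\sum_{j=1}^k\Big(\frac\mu2D_j-a\langle g^j,y^j-x\rangle\Big).$$

We claim that $F_k\ge0$ on $Q$. This is clear for $k=0$. Since $y^k-\bar y^{k+1}=\lambda(y^k-\bar y^k)$, we have
$$F_k(y^k)=F_{k-1}(y^k)+\frac\mu2\|\xi^k\|^2,$$
$$\nabla F_k(y^k)-a\xi^k=(1-p\lambda)y^k-x^0+p\lambda\bar y^k+a\Big(\bar g^k+\sum_{j<k}g^j\Big).$$
By the definition of $y^k$, the last vector has a nonnegative inner product with $x-y^k$ for every $x\in Q$. The function $F_k$ is quadratic with Hessian $(1-p)I$. Therefore, for $x\in Q$,
$$F_k(x)\ge F_{k-1}(y^k)+\frac\mu2\|\xi^k\|^2+a\langle\xi^k,x-y^k\rangle+\frac{1-p}2\|x-y^k\|^2\ge F_{k-1}(y^k),$$
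where the last step uses $\mu(1-p)=a^2$. This proves the claim. It follows that
$$a\sum_{k=1}^N\langle g^k,y^k-x\rangle\le R^2+\frac\mu2\sum_{k=1}^ND_k\qquad\forall x\in Q.\tag{5}$$

It remains to bound $\sum D_k$. Put $y^0=x^0$ and $g^0=g(x^0)$. The pair $(\bar y^k,\bar g^k)$ is the mean of the pairs $(y^j,g^j)$, $0\le j<k$, under a probability distribution $\pi_k$. Here $\pi_1$ is concentrated at $0$, and $\pi_{k+1}$ mixes $\pi_k$ with the unit mass at $k$ in the proportion $\lambda:(1-\lambda)$. Let
$$W_k=\sum_{j<k}\pi_k(j)\big(\|g^j-\bar g^k\|^2-\|y^j-\bar y^k\|^2\big).$$
Average (4) for the pairs $(y^k,y^j)$ over $j\sim\pi_k$, and use the formula for the variance of a mixture. This gives
$$D_k+W_k\le2\delta,\qquad W_{k+1}=\lambda W_k+\lambda(1-\lambda)D_k,\qquad W_1=0 .$$
Hence $W_{k+1}\le\lambda^2W_k+2\lambda(1-\lambda)\delta$, and by induction $W_k\le2\lambda\delta/(1+\lambda)$.

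Summing the recurrence gives $\sum_{k\le N}W_k=\lambda\sum_{k\le N}D_k-W_{N+1}/(1-\lambda)$. Therefore
$$(1+\lambda)\sum_{k=1}^ND_k\le2\delta\Big(N+\frac{\lambda}{1-\lambda^2}\Big).$$
Insert this in (5) and use $(1-\lambda)\delta=\lambda\varepsilon$. The residual is at most
$$\frac{2R^2}{(1-\lambda^2)N}+\frac{\lambda\varepsilon}{1+\lambda}\Big(1+\frac{\lambda}{(1-\lambda^2)N}\Big).$$
This is at most $\varepsilon$ as soon as
$$N\ge\frac{2R^2}{(1-\lambda)\varepsilon}+\frac{\lambda^2}{1-\lambda^2}=\frac{2R^2(\varepsilon+\delta)}{\varepsilon^2}+\frac{\delta^2}{\varepsilon(\varepsilon+2\delta)} .$$
The last term is at most $\delta/(2\varepsilon)$, and the algorithm makes $N+1$ calls. ∎

We turn to Hölder fields:
$$\|g(x)-g(y)\|\le L_\nu\|x-y\|^\nu\qquad\forall x,y\in Q,\tag{6}$$
where $\nu\in[0,1]$ and $L_\nu>0$. Put $K=R^2(L_\nu/\varepsilon)^{2/(1+\nu)}$. For a method that does not know $\nu$ and $L_\nu$, the bound in [4] is $16K$ calls plus a logarithmic term.

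**Theorem 3.** *For the class of all fields satisfying (6),*
$$4^{\frac{\nu}{1+\nu}}\,K\ \le\ \mathcal N(\varepsilon)\ \le\ (1+\nu)\,\nu^{-\frac{\nu}{1+\nu}}\,K+\omega,$$
*where $0^0=1$, $\omega=2+\frac{1-\nu}{4\nu}$ for $\nu>0$, and $\omega=2+\sqrt{2K}$ for $\nu=0$. The two coefficients of $K$ coincide for $\nu=0$ and $\nu=1$. Their ratio never exceeds $5/4$.*

*Proof.* The ratio is $(1+\nu)(4\nu)^{-\nu/(1+\nu)}$. Its logarithmic derivative is $-\ln(4\nu)/(1+\nu)^2$, so its maximum is $5/4$, attained at $\nu=1/4$.

Let $\nu>0$. By concavity, $t^\nu\le\nu\sigma^{2\nu-2}t+(1-\nu)\sigma^{2\nu}$ for all $t\ge0$ and $\sigma>0$. Take $t=\|x-y\|^2$ and $\sigma^{1+\nu}=\varepsilon/(L_\nu\sqrt\nu)$. Then (6) implies (4) with $L=\varepsilon/\sigma^2$ and $\delta=\varepsilon(1-\nu)/(2\nu)$. For $\nu=0$, condition (4) holds with $L=L_0/(2\sqrt2R)$ and $\delta=\sqrt2RL_0$. In both cases Theorem 2 gives the upper bound.

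For the lower bound it suffices to construct a chain of level $2^{(\nu-1)/2}L_\nu\rho^{1+\nu}$ that is $\nu$-Hölder with constant $L_\nu$. Indeed, if $T<4^{\nu/(1+\nu)}K$, this level exceeds $\varepsilon$ for small $\theta$, and Lemma 1 applies. By scaling we may assume that $L_\nu=\rho=1$. For $\nu=1$ take $S$, and for $\nu=0$ take $E/\sqrt2$.

Let $0<\nu<1$. Put $\tau_i=u_i^2+\dots+u_T^2$ and $\tau_{T+1}=0$, and define
$$G_i(u)=\sqrt{2^{\nu-1}\big(\tau_{i-1}^\nu-\tau_i^\nu\big)},\qquad i=1,\dots,T.$$
Property (i) is clear. As in Schoenberg's embedding theorem [20], we use the representation
$$t^\nu=\int_0^\infty(1-e^{-st})\,m(ds),\qquad m(ds)=\frac{\nu\,s^{-1-\nu}}{\Gamma(1-\nu)}\,ds.$$
For fixed $s>0$ let
$$H_0=e^{-s\tau_0},\qquad H_i=e^{-s\tau_i}\sqrt{1-e^{-2su_{i-1}^2}}\quad(1\le i\le T+1).$$
Then $\sum_{i=0}^{T+1}H_i^2=1$, and $G_i^2=\frac12\int H_i^2\,dm$ for $1\le i\le T$.

We first check the Hölder condition. Let primes refer to a second profile $u'$. The Cauchy–Schwarz inequality, applied to the power series, gives
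$$1+\sqrt{(e^{2st^2}-1)(e^{2st'^2}-1)}\ge e^{2stt'}\qquad(t,t'\ge0).$$
Put $P_j=e^{-s(\tau_j+\tau_j')}+\sum_{i>j}H_iH_i'$, so that $P_{T+1}=1$. Apply the last inequality with $t=u_j$ and $t'=u_j'$, and multiply it by $e^{-s(u_j^2+u_j'^2)}$. We obtain
$$P_j-P_{j+1}\ge-e^{-s(\tau_{j+1}+\tau'_{j+1})}\big(1-e^{-s(u_j-u_j')^2}\big)\ge-P_{j+1}\big(1-e^{-s(u_j-u_j')^2}\big).$$
Hence $\sum_{i=0}^{T+1}H_iH_i'=P_0\ge e^{-s\|u-u'\|^2}$. By the triangle inequality in $L^2(m)$,
$$\|G(u)-G(u')\|^2\le\frac12\int\sum_{i=0}^{T+1}(H_i-H_i')^2\,dm\le\int\big(1-e^{-s\|u-u'\|^2}\big)\,dm=\|u-u'\|^{2\nu}.$$

We now check (ii). For $t\in[0,1]$ let $f(t)=\sqrt{(1-e^{-2st^2})/(1-e^{-2s})}$. Concavity of $1-e^{-x}$ gives $t\le f(t)\le1$. Convexity of $\sinh$ gives
$$1-f(t)^2=e^{-st^2}\,\frac{\sinh\big(s(1-t^2)\big)}{\sinh s}\le e^{-st^2}(1-t^2).$$
Dividing by $1+f(t)\ge1+t$, we find
$$1-f(t)\le e^{-st^2}(1-t).\tag{7}$$

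Let $u_T=0$, and put $J_i=e^{-s\tau_i}f(u_{i-1})$. We show by downward induction on $j$ that
$$\sum_{i=j+1}^TJ_i(1-u_i)\ge1-e^{-s\tau_j}(1-u_j).$$
For $j=T$ both sides vanish. If the inequality holds for $j+1$, then the left side for $j$ is at least
$$1-e^{-s\tau_{j+1}}(1-u_{j+1})\big(1-f(u_j)\big)\ge1-e^{-s\tau_j}(1-u_j),$$
by (7). For $j=0$ we obtain $\sum_{i=1}^TJ_i(1-u_i)\ge1$.

The measure $\widetilde m(ds)=(1-e^{-2s})\,m(ds)$ has mass $2^\nu$, and $G_i^2=\frac12\int J_i^2\,d\widetilde m$. By the Cauchy–Schwarz inequality, $G_i\ge2^{-(1+\nu)/2}\int J_i\,d\widetilde m$. Therefore $\sum_iG_i(1-u_i)\ge2^{(\nu-1)/2}$, as required. ∎

**Remark 4.** The tree has exponentially many nodes. For Theorem 1 with $\delta=0$, and for Theorem 3 with $\nu>0$, it can be replaced by the product of $T$ simplices $\{x\in\mathbb R_+^B:\sum_wx_w\le r\}$. Let $v_i$ be a uniformly random coordinate of the $i$-th factor, chosen independently of the others. The chains used in these cases do not need the profile to be ordered. In Lemma 1 we require $y^k_{v_j}\le\theta$ for all $j\ge k$, which fails with probability at most $T^2r/(\theta B)$. So the Lipschitz lower bound already holds in dimension $O(T^3/\gamma^2)$.

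The fields of Theorem 1 have the weak solution $x^v$, but they are not monotone in general. Finally, we show that this cannot be avoided, because monotone fields admit a smaller constant. The method below uses monotonicity between points four steps apart. Reading a method off a weighted sum of valid inequalities is an idea from performance estimation [21].

> **Algorithm 2 (monotone field).**
>
> 1. Put $b=1/\sqrt{520}$. For $j\le0$ put $y^j=x^0$ and $g^j=g(x^0)$.
> 2. For $k=1,\dots,N$ compute
> $$w^k=x^0+\frac{y^{k-1}+3y^{k-2}+6y^{k-3}+10y^{k-4}}{260}-\frac bL\Big(13\sum_{j=1}^{k-1}g^j+11g^{k-1}+g^{k-2}+g^{k-3}\Big),$$
> $$y^k=\Pi_Q\Big[\frac{13}{14}\,w^k\Big],\qquad g^k=g(y^k).$$
> 3. Return $y^1,\dots,y^N$ with equal weights.

**Theorem 4.** *Let the setup be Euclidean, and let $g$ be monotone and $L$-Lipschitz on $Q$. Algorithm 2 makes $N+1$ calls, and its output satisfies*
$$\max_{x\in Q}\Big\langle g(x),\frac1N\sum_{k=1}^Ny^k-x\Big\rangle\le\max_{x\in Q}\frac1N\sum_{k=1}^N\langle g(y^k),y^k-x\rangle\le\sqrt{\frac{40}{13}}\;\frac{LR^2}{N}.$$
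*For $T=N+1\ge9$ the right side is strictly smaller than $2LR^2/T$.*

*Proof.* The first inequality follows from monotonicity. For the second, assume that $L=1$.

Given $k\ge0$ and $x\in Q$, continue the computed points by $x$: put $z^j=y^j$ for $j\le k$ and $z^j=x$ for $j>k$. For $j\ge1$ let
$$h^j=g(z^j)-g(z^{j-1}),\qquad s^j=13b\sum_{i\ge j}(z^i-x)+b\sum_{i=j}^{j+3}(z^i-z^{i-4}).$$
Only finitely many terms in any of our sums are nonzero. Expressing the values $g(z^i)$ through the differences $h^j$ gives
$$13b\sum_{i\ge1}\langle g(z^i),z^i-x\rangle+b\sum_{i\ge1}\langle g(z^i)-g(z^{i-4}),z^i-z^{i-4}\rangle=13b\Big\langle g^0,\sum_{i\ge1}(z^i-x)\Big\rangle+\sum_{j\ge1}\langle h^j,s^j\rangle .\tag{8}$$
Define
$$F_k(x)=\frac12\|x-x^0\|^2-13b\Big\langle g^0,\sum_{i\ge1}(z^i-x)\Big\rangle-\frac14\sum_{j\ge1}\|z^j-z^{j-1}\|^2+\sum_{j=1}^k\Big(\frac14\|h^j\|^2-\langle h^j,s^j\rangle\Big)-\sum_{j>k}\|s^j\|^2 .$$
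For all vectors $h$ and $s$,
$$-\|s\|^2\le\tfrac14\|h\|^2-\langle h,s\rangle .\tag{9}$$
Apply (9) to the terms with $j>k$. Then use (8), monotonicity and the bound $\|h^j\|\le\|z^j-z^{j-1}\|$. For $k=N$ this gives
$$F_N(x)\le\frac12\|x-x^0\|^2-13b\sum_{i=1}^N\langle g^i,y^i-x\rangle .$$
Since $13b=\sqrt{13/40}$, it suffices to prove that $F_k\ge0$ on $Q$ for all $k$.

We have $F_0(x)=(\frac14-30b^2)\|x-x^0\|^2\ge0$. Let $k\ge1$. Define $\Phi(x)$ by the same formula as $F_k(x)$, with the summand $\frac14\|h^k\|^2-\langle h^k,s^k\rangle$ replaced by $-\|s^k\|^2$. Then $F_k\ge\Phi$ by (9). Also $\Phi(y^k)=F_{k-1}(y^k)$, because the two continued sequences coincide when $x=y^k$.

The coefficients of $x$ in $s^k,\dots,s^{k+4}$ are
$$-10b,\quad4b,\quad3b,\quad2b,\quad b,$$
and $s^j=0$ for $j>k+4$. So the Hessian of $\Phi$ is $(1-\frac12-260b^2)I=0$. Thus $\Phi$ is affine, and we may compute its gradient at $x=y^k$.

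For $1\le j<k$, the coefficient of $x$ in $s^j$ is $-13b(k-j+1)+b(j+3-k)_+$. Hence the terms of $\Phi$ that contain values of the field contribute
$$b\Big(13\sum_{j=1}^{k-1}g^j+11g^{k-1}+g^{k-2}+g^{k-3}\Big)$$
to the gradient. At $x=y^k$ we have $s^{k+l}=b\sum_{i=1}^{4-l}(y^k-y^{k-i})$ for $0\le l\le4$. Hence the remaining terms contribute
$$y^k-x^0+\frac{(y^k-y^{k-1})+3(y^k-y^{k-2})+6(y^k-y^{k-3})+10(y^k-y^{k-4})}{260}.$$
Altogether $\nabla\Phi=\frac{14}{13}y^k-w^k$.

By the definition of $y^k$, we have $\langle\nabla\Phi,x-y^k\rangle\ge0$ for all $x\in Q$. Therefore
$$F_k(x)\ge\Phi(x)\ge\Phi(y^k)=F_{k-1}(y^k)\ge0,$$
which completes the induction. ∎

We close with the limits of these results. The lower bounds concern the worst case over feasible sets, and we do not claim the same constants for a ball or a single simplex. Algorithms 1 and 2 use the parameters of the class, unlike the method in Remark 2. Two constants remain undetermined: the one for Hölder fields with $0<\nu<1$, which Theorem 3 gives within a factor $5/4$, and the one for monotone Lipschitz fields, which Theorem 4 bounds only from above.
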